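# From a Single Sample to Online Selection with Subadditive Production Costs

Claude

*Autonomous unpublished manuscript*

In an *online selection problem*, a supplier accepts or rejects each of $N$ customers on arrival. It pays a rejection cost for every rejected customer and, at the end, the cost of producing for the accepted set. Elmachtoub and Levi gave competitive algorithms for production costs that admit a suitable cost sharing mechanism. We treat *every* nondecreasing subadditive production cost, under limited randomness in the arrivals. Suppose the customers are independent and arrive in a fixed order, and the supplier holds one sample of each. If the rejection costs are fixed in advance and do not increase over time, as with a uniform price, we obtain a competitive ratio of $8.16$. For arbitrary rejection costs the optimal ratio is $\Theta(\log N/\log\log N)$, and full knowledge of the distributions does not improve it. With no samples, a random arrival order and $N$ known, the optimal ratio is $\Theta(\log N)$ for equal rejection costs and $O(\log N\log\log N)$ in general. Our algorithms are randomized and take exponential time in general.

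## 1. Introduction

A supplier with economies of scale cannot judge an order in isolation. An order that is expensive alone may be nearly free in the company of others, and those others may not have arrived when an answer is due. Elmachtoub and Levi [9] studied this difficulty through online selection problems. They showed that a cross-monotonic, approximately budget balanced and summable cost sharing method yields a competitive online algorithm. This gives polylogarithmic ratios for facility location, economic lot sizing and several network design problems.

The reach of that framework is set by the supply of cost sharing methods. Each production problem needs its own, and often no good one exists. For vertex cover and set cover, cross-monotonic methods can guarantee only a polynomially small fraction of the cost [17]. Yet economies of scale have a much simpler expression, which is *subadditivity*: serving two groups together costs no more than serving them apart.

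In this paper we ask what subadditivity alone can guarantee. Against a fully adversarial sequence the answer is very little, since a short argument gives a lower bound of $\sqrt N/2$. The answer changes completely when customers are independent and the supplier has seen one past realization of demand. If prices do not rise over time, a universal constant is then achievable, whatever the production problem is.

### 1.1. Models.

We keep the two phases of [9]. In the *selection phase*, customers are accepted or rejected irrevocably as they arrive. In the *production phase*, which here begins after the last arrival, the accepted customers are served at minimum cost. The objective is the production cost plus the lost revenue.

Our main setting is the *sample model*. The customers are drawn independently from unknown and possibly different distributions, and they arrive in a known, fixed order. The supplier is given one independent draw from each distribution, such as the order book of the previous season. We also study the *random order model*, in which an adversary chooses the customers, they arrive in uniformly random order, and the supplier knows only their number.

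### 1.2. Contributions.

We design an algorithm called *SwapShare* and prove the following for every nondecreasing subadditive production cost.

1. In the sample model, if the rejection costs are fixed in advance and nonincreasing over time, SwapShare is $(4+6\ln 2)$-competitive (Theorem 1). The rejection costs may span any range.
2. In the sample model with arbitrary rejection costs, the ratio is $O(\log N/\log\log N)$. It is $O(\log\rho/\log\log\rho)$ if they stay within a factor $\rho$ of a known nonincreasing sequence (Theorem 2). The smaller of the two bounds is optimal for this class of costs, even when the distributions are known (Theorem 3).
3. In the random order model, the ratio is $O(\log N)$ for equal rejection costs, which is optimal, and $O(\log N\log\log N)$ in general (Theorems 4 and 5).

The method also applies to hard constraints. In the setting of Theorem 1, for any downward-closed constraint, two copies of the capacity suffice to lose at most ten times the revenue lost by the offline optimum, in expectation. With one copy no constant is possible (Corollary 2).

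SwapShare simulates a randomized offline solution on the sample, and tries to exchange each sample customer for the real one. The exchange probabilities are chosen so that past commitments never distort the distribution of this solution. This invariance does the work that cross-monotonicity does in [9]. The chance that an exchange fails is bounded by cost shares that are defined for every production cost and that, on average, sum to a constant times the offline optimum at most.

These results concern information rather than computation, as SwapShare evaluates the production cost on exponentially many sets. They do not improve the bounds of [9] for fully adversarial arrivals.

### 1.3. Literature Review.

The closest work is [9], together with [10], which gives constant ratios for submodular costs and for certain inventory and location problems with a uniform rejection cost per unit. Online prize-collecting network design is treated in [19], and admission control with preemption in [2]. Samples have been used for specific online covering problems in [11, 12]. We are not aware of an earlier constant or tight guarantee for online selection with general subadditive costs.

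Single-sample prophet inequalities originate in [4], and we use the pairing of samples with arrivals from [22]. Constant ratios are known for *maximizing* subadditive welfare [7], recently from one sample [6]. For maximizing accepted value under a downward-closed constraint [5, 20, 21], the optimal ratio is $\Theta(\log N/\log\log N)$ even for binary values [25]. Such guarantees do not control lost revenue, because they permit rejecting half of the customers when the optimum rejects one. The benefit of meeting large values first is the big-decisions-first principle of Rubinstein and Singla [21]. Zhang [25] exploits it through recursions for exponential moments, and Theorem 1 is another instance of the principle.

Holding a simulated solution in a fixed distribution while real arrivals replace simulated ones is the idea behind the stationary contention resolution schemes of Aminian, Niazadeh and Nuti [3]. They use maximum-entropy distributions and known activation probabilities. Recent matroid secretary algorithms also maintain an auxiliary state with a prescribed law [1, 16]. In our setting the solution must be learned from the sample and must retain almost all customers. We achieve this by making the sample part of the state and imposing detailed balance [14]. Deriving cost shares from a potential goes back to Hart and Mas-Colell [13], and was used for subadditive costs in [8]. Our derivative identity is a variant of Russo's formula [23].

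The paper is organized as follows. Section 2 fixes notation, and Section 3 presents and analyzes SwapShare. Section 4 gives applications, and Section 5 proves the lower bound for the sample model. Section 6 treats other arrival models, whose lower bounds are in the Appendix. Section 7 lists open questions.

## 2. General Model and Notation

A customer consists of requirements and a positive rejection cost. For a finite multiset $S$ of customers, $R(S)$ is the total rejection cost and $P(S)$ is the production cost. The function $P$ is known and nondecreasing, with $P(\emptyset)=0$. Unless stated otherwise it is finite and subadditive, that is, $P(S\cup S')\le P(S)+P(S')$. We allow a *null customer* $\bot$, whose presence never changes $P$.

The arriving sequence is $U=(u_1,\dots,u_N)$, and $U_k$ denotes its first $k$ customers. The rejection cost of $u_k$ is $r_k$. We say that there are *posted prices* if $r_1,\dots,r_N$ are fixed numbers known in advance.

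An online algorithm splits $U$ into an accepted set $\mathcal A$ and a rejected set $\mathcal R$, and pays $C(U)=P(\mathcal A)+R(\mathcal R)$. The offline optimum is
$$C^*(S)=\min_{A\subseteq S}\,\{P(A)+R(S\setminus A)\},$$
and $(\mathcal A^*,\mathcal R^*)$ is an optimal split of $U$. The function $C^*$ is also nondecreasing and subadditive. An algorithm is $d$-competitive if $\mathbb E[C(U)]\le d\,\mathbb E[C^*(U)]$ on every instance.

In the sample model the supplier receives $Y=(y_1,\dots,y_N)$ before the first arrival. We use only the following consequence of independence, and our upper bounds hold whenever it does.

> **Symmetry.** For each $k$, interchanging $u_k$ and $y_k$ leaves the joint distribution of $(U,Y)$ unchanged.

Under symmetry, $(U,Y)$ can be generated by drawing $N$ pairs of customers and then tossing a fair coin for each pair to decide which member is the sample. In the analysis of SwapShare we fix the pairs and regard the two members of a pair as distinct. Both $U$ and $Y$ are then uniform over the $2^N$ sequences that take one member from each pair. Averaging over the pairs gives the stated bounds.

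We write $[k]=\{1,\dots,k\}$ and $\log=\log_2$. For a sequence $W=(w_1,\dots,w_N)$ and $B\subseteq[N]$, let $W(B)=\{w_k:k\in B\}$. The sequence $W^{-k}$ is $W$ with $w_k$ replaced by $\bot$.

## 3. Algorithm

We begin with the offline rule that SwapShare simulates. Fix $p\in(0,1)$ and deterministic *scales* $\tau_1\ge\dots\ge\tau_N>0$, which will be proportional to the prices. For a sequence $W$, set $V_N(B,W)=P(W(B))$. Then, for $k=N,\dots,1$ and $B\subseteq[k-1]$, define $V_{k-1}(B,W)$ by
$$e^{-V_{k-1}(B,W)/\tau_k}=(1-p)\,e^{-V_k(B,W)/\tau_k}+p\,e^{-V_k(B\cup\{k\},W)/\tau_k}.\tag{1}$$
This is a smoothed dynamic program, and we call $F_p(W)=V_0(\emptyset,W)$ its *potential*. Three facts follow from (1), the first two by backward induction. In the last two, $B\subseteq[k-1]$.

1. $V_k(B,W)$ does not increase when an index is removed from $B$ or a customer of $W$ is replaced by $\bot$.
2. $V_k(B,W)=V_k(B,W^{-k})=V_k(B\cup\{k\},W^{-k})=V_{k-1}(B,W^{-k})$.
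3. $V_k(B,W)\le V_{k-1}(B,W)\le\min\big\{V_k(B\cup\{k\},W),\ V_k(B,W)+\tau_k\ln\frac1{1-p}\big\}$.

Until Theorem 1 we do not use subadditivity, and $P$ may take the value $+\infty$. By Fact 3, $V_k(B,W)$ is finite exactly when $P(W(B))$ is. Sets of infinite cost will have probability zero, and we omit them from all statements and sums.

For $B\subseteq[k-1]$, let
$$a_k(B,W)=e^{-[V_k(B\cup\{k\},W)-V_k(B,W)]/\tau_k}\in[0,1],$$
$$s_k(B,W)=1-p+p\,a_k(B,W)=e^{-[V_{k-1}(B,W)-V_k(B,W)]/\tau_k}.\tag{2}$$

> **Soft Selection on $W$.** Start with $B=\emptyset$. For $k=1,\dots,N$, add $k$ to $B$ with probability $p\,a_k(B,W)/s_k(B,W)$.

Let $\pi_k(B,W)$ be the probability that the set equals $B$ after $k$ steps. Writing $B_j=B\cap[j]$, equation (2) gives
$$\pi_k(B,W)=p^{|B|}(1-p)^{k-|B|}\exp\Big(-\sum_{j=1}^k\frac{V_j(B_j,W)-V_{j-1}(B_{j-1},W)}{\tau_j}\Big).\tag{3}$$
Let $\nu_k(B,W)=\pi_{k-1}(B,W^{-k})$. This is the distribution of the first $k-1$ decisions when customer $k$ is absent, so it does not depend on $w_k$. We define the *cost share* of customer $k$ as
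$$\chi_p(k,W)=\tau_k\sum_{B\subseteq[k-1]}\nu_k(B,W)\,\big(1-a_k(B,W)\big).$$

Soft selection needs the whole sequence in advance, and it takes each customer with probability at most $p$. SwapShare deals with the first problem by letting the sample stand in for the future. It deals with the second by running $L$ copies, which we call *plans*.

> **SwapShare** (with an integer $L\ge2$, a number $\sigma\in(1/L,1)$ and scales $\tau$)
>
> Draw $p$ uniformly from $[1/L,\sigma]$. Start $L$ plans, each in the state $(W,B)=(Y,\emptyset)$. When $u_k$ arrives:
>
> 1. Choose a *lead* plan uniformly at random and *invite* it. Invite each other plan independently with probability $(Lp-1)/(L-1)$.
> 2. For each plan $(W,B)$, let $W'$ be $W$ with its $k$th entry $y_k$ replaced by $u_k$, and let
> $$g=\frac{s_k(B,W)\,\nu_k(B,W)}{\pi_{k-1}(B,W)}.$$
> An invited plan *swaps* to $(W',B\cup\{k\})$ with probability $g\,a_k(B,W')$. An uninvited plan *swaps* to $(W',B)$ with probability $g$.
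> 3. A plan that did not swap keeps $W$, and adds $k$ to $B$ with probability $p\,a_k(B,W)/s_k(B,W)$.
> 4. Accept $u_k$ if and only if the lead plan swapped.

Every quantity above depends only on the sample and the customers seen so far. Given $p$, each plan is invited with probability exactly $p$, independently of the past.

### 3.1. Analysis

We first show that $g\le1$, so that the algorithm is well defined. This is the only place where the ordering of the scales is used.

**Lemma 1.** *For all $W$, $k$ and $B\subseteq[k-1]$, we have $\pi_{k-1}(B,W)\ge s_k(B,W)\,\nu_k(B,W)$.*

*Proof.* For $0\le j\le k-1$, let $\delta_j=V_j(B_j,W)-V_j(B_j,W^{-k})$. Fact 1 gives $\delta_j\ge0$. Fact 2 and (2) give $s_k(B,W)=e^{-\delta_{k-1}/\tau_k}$. Therefore
$$\begin{aligned}
\ln\frac{\pi_{k-1}(B,W)}{s_k(B,W)\,\nu_k(B,W)}
&=\frac{\delta_{k-1}}{\tau_k}-\sum_{j=1}^{k-1}\frac{\delta_j-\delta_{j-1}}{\tau_j}\\
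&=\frac{\delta_0}{\tau_1}+\sum_{j=1}^{k-1}\delta_j\Big(\frac1{\tau_{j+1}}-\frac1{\tau_j}\Big)\ \ge\ 0.
\end{aligned}$$
The first equality applies (3) to $W$ and to $W^{-k}$. The second collects the terms of each $\delta_j$. The inequality holds because the scales are nonincreasing. $\square$

The next lemma bounds the potential by the cost of any offline solution. It also shows that the potential pays for both the selected set and the cost shares.

**Lemma 2.** *For every sequence $W$:*

*(a) $0\le F_p(W)\le P(W(A))+\ln\frac1{1-p}\sum_{k\notin A}\tau_k$ for every $A\subseteq[N]$;*

*(b) $\sum_B\pi_N(B,W)\,P(W(B))\le F_p(W)$;*

*(c) $\sum_{k=1}^N\chi_p(k,W)\le\frac{d}{dp}F_p(W)$. In particular, $F_p(W)$ is nondecreasing in $p$.*

*Proof.* We suppress the argument $W$. For (a), apply Fact 3 for $k=1,\dots,N$ with $B=A\cap[k-1]$. Use the first term of the minimum when $k\in A$ and the second otherwise. The lower bound in Fact 3 gives $F_p\ge V_N(\emptyset)=0$.

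For (b), consider step $k$ of soft selection given $B_{k-1}$. By (3), the likelihood ratio of its outcome against a Bernoulli($p$) trial is $e^{[V_{k-1}(B_{k-1})-V_k(B_k)]/\tau_k}$. The conditional expectation of $V_{k-1}(B_{k-1})-V_k(B_k)$ is thus $\tau_k$ times a relative entropy, which is nonnegative. Summing over $k$ gives $\mathbb E[V_N(B_N)]\le F_p$.

For (c), differentiate (1) with respect to $p$ and denote the derivative by a dot. With $a_k=a_k(B)$ and $s_k=s_k(B)$, we obtain
$$\dot V_{k-1}(B)=\tau_k\frac{1-a_k}{s_k}+\frac{1-p}{s_k}\,\dot V_k(B)+\frac{p\,a_k}{s_k}\,\dot V_k(B\cup\{k\}).$$
The last two coefficients are the transition probabilities of soft selection, and $\dot V_N=0$. Unrolling the recursion gives
$$\frac{dF_p}{dp}=\sum_{k=1}^N\tau_k\sum_{B\subseteq[k-1]}\frac{\pi_{k-1}(B)}{s_k(B)}\big(1-a_k(B)\big)\ \ge\ \sum_{k=1}^N\chi_p(k),$$
where the inequality is Lemma 1. $\square$

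We now prove the key invariant. Although a plan is built online, it is distributed exactly as if soft selection had been run offline on a random sequence.

**Lemma 3.** *Given $p$, after $k$ arrivals each plan is in state $(W,B)$ with probability $2^{-N}\pi_k(B,W)$.*

*Proof.* We use induction on $k$. The case $k=0$ holds because $Y$ is uniform.

Just before $u_k$ arrives, the $k$th entry of $W$ is still $y_k$. Hence $W'$ is obtained from $W$ by switching to the other member of pair $k$. It is a function of $W$, and $(W')'=W$. By the induction hypothesis, the probability that the plan is in state $(W,B)$ and then swaps is
$$2^{-N}\pi_{k-1}(B,W)\cdot g\cdot\big(p\,a_k(B,W')+1-p\big)=2^{-N}\nu_k(B,W)\,s_k(B,W)\,s_k(B,W').$$
Since $\nu_k(B,W)=\nu_k(B,W')$, this expression is symmetric in $W$ and $W'$. For each $B$, the mass that moves from $W$ to $W'$ therefore equals the mass that moves back. So the new sequence and the old set still have the joint distribution $2^{-N}\pi_{k-1}$.

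Given the state and a swap, $k$ is added with probability $p\,a_k(B,W')/s_k(B,W')$. Given the state and no swap, it is added with probability $p\,a_k(B,W)/s_k(B,W)$. In both cases this is step $k$ of soft selection on the new sequence, which completes the induction. $\square$

The production bound follows at once. Let $\mathcal A^\ell$ be the set of accepted customers whose lead plan was $\ell$.

**Lemma 4.** *The accepted customers satisfy $\mathbb E\big[\sum_{\ell=1}^LP(\mathcal A^\ell)\big]\le L\,\mathbb E[F_\sigma(U)]$.*

*Proof.* Let $(W,B)$ be the final state of plan $\ell$. Given $p$,
$$\mathbb E[P(\mathcal A^\ell)]\le\mathbb E[P(W(B))]\le\mathbb E[F_p(W)]\le\mathbb E[F_\sigma(U)].$$
The first inequality holds because position $k$ of a plan changes only when $u_k$ arrives, so $\mathcal A^\ell\subseteq W(B)$. The second combines Lemmas 3 and 2(b). The third uses Lemma 2(c) and the fact that $W$ and $U$ have the same distribution. $\square$

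Next we charge the rejections to the cost shares.

**Lemma 5.** *The rejected customers satisfy*
$$\mathbb E\Big[\sum_{k:\,u_k\in\mathcal R}\tau_k\Big]\le\frac{1+\sigma}{\sigma-1/L}\,\mathbb E[F_\sigma(U)].$$

*Proof.* Condition on $p$. The lead plan for $u_k$ is chosen independently of the past, so Lemma 3 describes its state. With $W$ uniform,
$$\begin{aligned}
\tau_k\Pr[u_k\in\mathcal R]
&=\tau_k\,\mathbb E\sum_B\nu_k(B,W)\big(1-s_k(B,W)\,a_k(B,W')\big)\\
&\le\tau_k\,\mathbb E\sum_B\nu_k(B,W)\Big(p\big(1-a_k(B,W)\big)+1-a_k(B,W')\Big)\\
&=(1+p)\,\mathbb E[\chi_p(k,U)].
\end{aligned}$$
The first equality holds because the lead plan swaps with probability $g\,a_k(B,W')$, where $\pi_{k-1}\,g=\nu_k\,s_k$ and $\sum_B\nu_k(B,W)=1$. The inequality uses $1-xy\le(1-x)+(1-y)$ for $x,y\in[0,1]$. The last equality holds because $\nu_k(B,W)=\nu_k(B,W')$, and both $W$ and $W'$ are distributed as $U$.

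Summing over $k$ and applying Lemma 2(c) bounds the conditional expectation by $(1+\sigma)\,\mathbb E[\frac d{dp}F_p(U)]$. The average of this derivative over $p\in[1/L,\sigma]$ is $(F_\sigma(U)-F_{1/L}(U))/(\sigma-1/L)$, and $F_{1/L}(U)\ge0$. $\square$

Together these bounds give our main result.

**Theorem 1.** *Consider the sample model with posted prices $r_1\ge\dots\ge r_N$. For every nondecreasing subadditive $P$, SwapShare with $L=4$, $\sigma=1/2$ and $\tau_k=r_k/\ln2$ has competitive ratio at most $4+6\ln2<8.16$.*

*Proof.* We have
$$\begin{aligned}
\mathbb E[C(U)]&\le\mathbb E\Big[\sum_{\ell=1}^4P(\mathcal A^\ell)\Big]+\ln2\cdot\mathbb E\Big[\sum_{k:\,u_k\in\mathcal R}\tau_k\Big]\\
&\le(4+6\ln2)\,\mathbb E[F_{1/2}(U)]\\
&\le(4+6\ln2)\,\mathbb E[C^*(U)].
\end{aligned}$$
The first inequality is subadditivity. The second comes from Lemmas 4 and 5. The third is Lemma 2(a), applied to the positions of $\mathcal A^*$. $\square$

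With more plans, the factor on lost revenue approaches one.

**Corollary 1.** *In the setting of Theorem 1, for every $\varepsilon\in(0,1/2]$, a choice of parameters gives*
$$\mathbb E[C(U)]\le(1+O(\varepsilon))\,\mathbb E\big[R(\mathcal R^*)+\varepsilon^{-3}P(\mathcal A^*)\big].$$

*Proof.* Take $L=\lceil\varepsilon^{-2}\rceil$, $\sigma=\varepsilon$ and $\tau_k=\varepsilon^2r_k$. Lemmas 4 and 5 bound the expected cost by $\big(L+\frac{1+\varepsilon}{\varepsilon^3(1-\varepsilon)}\big)\mathbb E[F_\varepsilon(U)]$. Lemma 2(a) gives $F_\varepsilon(U)\le P(\mathcal A^*)+(1+O(\varepsilon))\,\varepsilon^3R(\mathcal R^*)$. $\square$

### 3.2. Arbitrary Rejection Costs

We now let rejection costs be random and rise over time. Fix $\Delta>1$ and numbers $\bar r_1\ge\dots\ge\bar r_N>0$. The corresponding *layer* contains every customer of $U$ or $Y$ whose rejection cost lies in $(\bar r_k/\Delta,\bar r_k]$, where $k$ is its position.

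To *run the layer*, replace all other customers by $\bot$, which preserves symmetry. Then apply SwapShare with $L=4$, $\sigma=1/2$ and $\tau_k=\bar r_k/\ln2$. The *cost of the layer* is the production cost of its accepted members plus the rejection cost of its rejected members.

**Lemma 6.** *If $U'$ is the set of arriving customers in a layer, the expected cost of the layer is at most $9\,\mathbb E\big[\min_{A\subseteq U'}\{P(A)+\Delta R(U'\setminus A)\}\big]$.*

*Proof.* Members of $U'$ have $r_k\le\bar r_k$. As in Theorem 1, the expected cost is therefore at most $4+6\ln2$ times the expected potential $F_{1/2}$ of the modified sequence. Apply Lemma 2(a) to the positions of $A$ together with the null positions, and use $\bar r_k\le\Delta r_k$ on $U'\setminus A$. $\square$

Very valuable customers could occupy many layers, so we handle them separately. Call $u_k$ *essential* if $r_k>2C^*(U_k)$. This can be checked on arrival.

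**Lemma 7.** *On every sequence $U$, the set $H$ of essential customers satisfies $P(H)\le2C^*(U)$.*

*Proof.* Let $u_m$ be the last member of $H$. Let $H_1$ contain those $u_k\in H$ with $C^*(U_k)\ge C^*(U_m)/2$. Each of them has $r_k>C^*(U_m)$, so an optimal solution for $U_m$ accepts all of them. Thus $P(H_1)\le C^*(U_m)\le C^*(U)$. Repeat the argument on $H\setminus H_1$. The value $C^*(U_m)$ falls by at least half in each round, and subadditivity gives the claim. $\square$

> **Layered SwapShare($\Delta$).** For every integer $c$, run the layer with $\bar r_k=\Delta^c$ for all $k$. Accept a customer if it is essential or if its own layer accepts it.

A layer can be started when its first member arrives, by replaying the earlier stages. Hence at most $N$ layers are ever run.

**Lemma 8.** *Let $S$ be a fixed multiset of $M$ customers that contains $U$ and $Y$. Let $\Lambda=C^*(S)$, and let $\kappa$ be the largest ratio between two rejection costs in $S$. There is a set $Q\subseteq S$, depending only on $S$, such that $R(Q)\le2\Lambda$ and the layers with $\Delta^{c-1}<2\Lambda$ have total expected cost at most*
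$$9\big(2+\log_\Delta\min\{\kappa,2M\}\big)\Lambda+9\Delta\,\mathbb E[R(Q\cap U)].$$

*Proof.* We may assume $\Lambda>0$. Fix an optimal solution for $S$. Let $D$ consist of the customers it accepts whose rejection cost exceeds $\Lambda/M$, and let $Q=S\setminus D$. Then $P(D)\le\Lambda$ and $R(Q)\le\Lambda+M\cdot\Lambda/M=2\Lambda$.

Apply Lemma 6 to each layer under consideration, with $A=D\cap U'$. The rejection terms add up to at most $9\Delta\,\mathbb E[R(Q\cap U)]$. A production term is at most $9\Lambda$, and it is zero unless $(\Delta^{c-1},\Delta^c]$ contains the rejection cost of a member of $D$. In that case $\Lambda/M<\Delta^c<2\Lambda\Delta$, which holds for at most $2+\log_\Delta(2M)$ integers $c$. Moreover, at most $2+\log_\Delta\kappa$ of the intervals contain any rejection cost from $S$. $\square$

Every arriving customer in the remaining layers has $r_k>2\Lambda\ge2C^*(U_k)$ and is essential. By subadditivity and Lemma 7, the expected cost of Layered SwapShare is thus at most $2\Lambda$ plus the bound of Lemma 8.

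**Theorem 2.** *Consider the sample model with any nondecreasing subadditive $P$, and let $N,\rho\ge4$.*

*(a) For arbitrary rejection costs there is an $O(\log N/\log\log N)$-competitive algorithm.*

*(b) If $\bar r_k/\rho\le r_k\le\bar r_k$ always holds for a known nonincreasing sequence $\bar r$ and a known $\rho$, there is an $O(\log\rho/\log\log\rho)$-competitive algorithm.*

*Proof.* For (a), use Layered SwapShare with $\Delta=\sqrt{\log N}$. Fix the pairs and let $S$ consist of all $2N$ of their members. The expected cost is at most
$$\big(20+9\log_\Delta(2N)+18\Delta\big)\Lambda=O(\log N/\log\log N)\,\Lambda.$$
Finally, $\Lambda\le C^*(U)+C^*(Y)$, and the right side has expectation $2\,\mathbb E[C^*(U)]$.

For (b), let $\Delta=\sqrt{\log\rho}$ and run the layers given by the sequences $\Delta^{-c}\,\bar r$ for $c=0,\dots,\lfloor\log_\Delta\rho\rfloor$. These layers partition the customers. Lemma 6 with $A=\mathcal A^*\cap U'$ bounds the total expected cost by $9\,\mathbb E[(1+\log_\Delta\rho)P(\mathcal A^*)+\Delta R(\mathcal R^*)]$. $\square$

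## 4. Applications

A production cost is subadditive whenever two production plans can be carried out together for at most the sum of their costs. Theorems 1 and 2 therefore cover facility location, economic lot sizing, Steiner tree, Steiner forest and the rent-or-buy problems of [9]. The superconstant lower bounds in [9] use nonincreasing posted prices. Theorem 1 shows that independence and one sample remove these barriers.

The theorems apply equally to set cover, vertex cover, nonmetric facility location, joint replenishment, directed Steiner tree, bin packing and makespan on unrelated machines. They also cover *market selection*, in which a customer is a bundle of demands that must be accepted or rejected as a whole. The cost of serving a union of bundles is again subadditive. Our bounds thus hold with $N$ equal to the number of markets, whereas those of [9] depend on the total number of demands.

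In *admission control*, there is a nonempty downward-closed family of feasible customer sets and no production cost. The offline optimum is the least rejection cost that leaves a feasible set. An online algorithm with $L$ *copies* assigns each accepted customer on arrival to one of $L$ sets, each of which must remain feasible.

**Corollary 2.** *Consider admission control in the sample model with nonincreasing posted prices. With two copies there is a $7\ln4$-competitive algorithm, where $7\ln 4<10$. For $\varepsilon\in(0,1/2]$, with $\lceil\varepsilon^{-2}\rceil$ copies there is a $(1+O(\varepsilon))$-competitive algorithm. With one copy no constant ratio is possible, even for unit prices and known distributions.*

*Proof.* Let $P$ be $0$ on feasible sets and $+\infty$ elsewhere, and let $\tau_k=r_k$. By Lemma 4, every $\mathcal A^\ell$ is feasible almost surely. By Lemmas 5 and 2(a), the ratio is at most $\frac{1+\sigma}{\sigma-1/L}\ln\frac1{1-\sigma}$. Take $(L,\sigma)=(2,3/4)$ or $(\lceil\varepsilon^{-2}\rceil,\varepsilon)$.

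For one copy, let a fixed customer $e$ be followed by $n$ customers, each independently active with probability $1/2$ and null otherwise. Let $Z$ count the active ones, and fix $z>0$. A set is infeasible if it contains $e$ and more than $\theta=n/2+z\sqrt n$ active customers. The expected offline cost is $\Pr[Z>\theta]\le1/(4z^2)$. An online algorithm pays at least $\min\{1,\mathbb E[(Z-\theta)^+]\}$, which equals $1$ for large $n$ by the central limit theorem. $\square$

The table collects the bounds for general subadditive costs, including those proved below.

| Arrivals | Rejection costs | Upper bound | Lower bound |
|---|---|---|---|
| One sample | Posted, nonincreasing | $8.16$ | |
| One sample | As in Theorem 2(b), $\rho\le N$ | $O\big(\frac{\log\rho}{\log\log\rho}\big)$ | $\Omega\big(\frac{\log\rho}{\log\log\rho}\big)$ |
| One sample | Arbitrary | $O\big(\frac{\log N}{\log\log N}\big)$ | $\Omega\big(\frac{\log N}{\log\log N}\big)$ |
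| Random order | Equal | $O(\log N)$ | $\Omega(\log N)$ |
| Random order | Arbitrary | $O(\log N\log\log N)$ | $\Omega(\log N)$ |
| Adversarial | Equal | | $\sqrt N/2$ |

## 5. Lower Bound for the Sample Model

We now show that rising prices rule out a constant ratio. The production cost in the construction is the peak load of a family of nested requests.

**Theorem 3.** *Let $\mu=\min\{N,\rho\}$. There is an instance with a nondecreasing subadditive $P$, $N$ independent customers and posted prices within a factor $\rho$ of one another, on which every deterministic or randomized algorithm has ratio $\Omega(\log\mu/\log\log\mu)$. This holds even if the distributions are known.*

*Proof.* Let $K\ge2$ be an integer, $q=K^{-3}$ and $b=4K^5$. Take a complete $b$-ary tree with its root at level $0$ and its leaves at level $K$. The instance is as follows.

1. Each node other than the root has one customer. It is independently *active* with probability $q$ and null otherwise.
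2. The customers of level $K$ arrive first, then those of level $K-1$, and so on.
3. The price at level $i$ is $K/(qb^i)$.
4. $P(S)$ is the largest number of active customers of $S$ on a path from the root to a leaf.

As a maximum of nonnegative additive functions, $P$ is nondecreasing and subadditive. Samples are of no use here, since the algorithm can generate them itself.

We first bound the offline cost. Rejecting every active customer that has an active proper ancestor leaves a production cost of at most $1$. Hence
$$\mathbb E[C^*(U)]\le1+\sum_{i=1}^Kb^i\cdot q\cdot(i-1)q\cdot\frac K{qb^i}\le\frac32.$$

Now consider an online algorithm. Call every leaf *ready*. Call any other node ready if it has a child that is ready, active and accepted. If the root is ready, then $P(\mathcal A)\ge K$. Let $\phi_i$ be the expected fraction of level $i$ nodes that are not ready, so that $\phi_K=0$. Let $R_i$ be the rejection cost paid at level $i$.

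Suppose a node $v$ at level $i-1$ has $n_v$ active children, of which $m_v$ are rejected or not ready. If $v$ is not ready, then $m_v=n_v$. Consequently,
$$qb\cdot\mathbf 1[v\text{ is not ready}]\le m_v+|qb-n_v|.$$
We have $\mathbb E|qb-n_v|\le\sqrt{qb}=qb/(2K)$. Also, whether a node is ready is settled before its level arrives, and so is independent of whether the node is active. Summing over $v$, taking expectations and dividing by $qb^i$ gives
$$\phi_{i-1}\le\phi_i+\frac{\mathbb E[R_i]}K+\frac1{2K}.$$
It follows that $\phi_0\le\mathbb E[R(\mathcal R)]/K+1/2$, and therefore
$$\mathbb E[C(U)]\ge K(1-\phi_0)+\mathbb E[R(\mathcal R)]\ge K/2.$$
The ratio is thus at least $K/3$.

There are at most $2b^K$ customers, and the prices differ by a factor of at most $b^K$. Choose the largest $K$ with $2(4K^5)^K\le\mu$, and pad the sequence with null customers. Then $K=\Theta(\log\mu/\log\log\mu)$. $\square$

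## 6. Extensions for Other Arrival Models

Because the analysis uses only symmetry, it extends to customers chosen by an adversary. First suppose that the entire sequence is fixed adversarially, but each customer independently gives *advance notice* with probability $1/2$. Before the first arrival, the supplier learns $N$ and the requirements, rejection costs and positions of the customers who gave notice. This is a variant of the model of Kaplan, Naori and Raz [18].

**Corollary 3.** *With advance notice and any nondecreasing subadditive $P$, a ratio of $5+6\ln2$ is achievable for nonincreasing posted prices. A ratio of $O(\log N/\log\log N)$ is achievable for arbitrary rejection costs.*

*Proof.* Treat the customers who gave notice by their own offline optimum, which costs at most $C^*(U)$. Pair each customer with $\bot$, and regard the customer as the sample member of the pair exactly when it gave notice. Symmetry holds, so Theorem 1 or Theorem 2(a) applies to the remaining customers. Their optimum is also at most $C^*(U)$. $\square$

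In the random order model, earlier customers can serve as the sample for later ones.

**Theorem 4.** *Consider the random order model with $N$ known and any nondecreasing subadditive $P$. There is an algorithm with ratio*
$$O\big(\log N+\log\min\{\kappa,N\}\cdot\log\log N\big),$$
*where $\kappa$ is the largest ratio between two rejection costs. The algorithm need not know $\kappa$.*

*Proof.* Let $m=\lceil\log N\rceil$ and $\Lambda=C^*(U)$. Accept all essential customers, at a cost of at most $2\Lambda$ by Lemma 7. Treat the first customer optimally on its own, at a cost of at most $\Lambda$.

For $j=1,\dots,m$, block $j$ consists of the positions $k$ with $2^{j-1}<k\le\min\{2^j,N\}$. Use the customer in position $k-2^{j-1}$ as the sample for position $k$. Since the order is uniform, each block and its sample satisfy symmetry. Let $i=m-j+1$, and run the layers of Layered SwapShare afresh on block $j$ with $\Delta=2^{i/2}$.

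Apply Lemma 8 to this block, with $S$ the set of all $N$ customers. The layers that the lemma omits contain only essential customers. A given customer falls in block $j$ with probability at most $2^{j-1}/N\le2^{1-i}$. The members of $Q$ in the block therefore have expected total rejection cost at most $2^{2-i}\Lambda$. Summing over the blocks by subadditivity,
$$\mathbb E[C(U)]\le3\Lambda+9\Lambda\sum_{i=1}^m\Big(2+\frac{2\log\min\{\kappa,2N\}}i+4\cdot2^{-i/2}\Big),$$
which is the claimed bound. $\square$

## 7. Conclusion

For independent customers in a fixed order, one sample is enough to select competitively under any nondecreasing subadditive production cost, with no cross-monotonic cost sharing method. The ratio is constant when posted prices do not rise, and we determined its optimal growth when they do.

Three questions remain. The first is whether a constant ratio can be achieved in polynomial time, given an oracle for the offline selection problem. The second is whether Theorem 1 survives when the arrival order may depend on the realized customers. The third concerns arbitrary rejection costs in random order, where our bounds differ by a factor of $\log\log N$.

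## Appendix. Lower Bounds for Random and Adversarial Order

The next construction uses Shamir's secret sharing [24] to hide which customers should be rejected until it is too late. Codes play a related role in the lower bounds of [21, 25].

**Theorem 5.** *For every large $N$ there is a known nondecreasing subadditive $P$ for which every deterministic or randomized algorithm in the random order model has ratio $\Omega(\log N)$, even with equal rejection costs.*

*Proof.* Let $J$ be a large integer, $n=4^J$, and $n_j=2^{J+j}$ for $j\in[J]$. Let $M$ be a prime with $n<M\le2n$. The requirements of a customer are a triple $(h,i,z)$, with a *group* $h\in\mathbb F_M$, an index $i\in[n]$ and a vector $z\in\mathbb F_M^J$. Every rejection cost is $r=1/(Jn)$.

Any $n_j$ customers of one group with distinct indices determine a polynomial $f$ of degree less than $n_j$ through their points $(i,z_j)$. We say that they *accuse* the group $f(0)$. A set is *compatible* if it contains no member of a group accused by one of its subsets. Let $P(S)$ be the least number of compatible sets that cover $S$. Singletons are compatible, and so are subsets of compatible sets. Hence $P$ is finite, nondecreasing and subadditive.

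We draw the instance at random. Choose $h_1,\dots,h_J\in\mathbb F_M$ independently and uniformly. For each $h$ and $j$, independently choose a uniform polynomial $f_{h,j}$ of degree less than $n_j$ with constant term $h_j$. For each *label* $(h,i)$, create one customer with $z_j=f_{h,j}(i)$ for all $j$.

A subset of this instance is incompatible exactly when, for some $j$, it contains a member of group $h_j$ and at least $n_j$ members of a single group. Rejecting the groups $h_1,\dots,h_J$ leaves a compatible set, so $C^*(U)\le2$.

Let $E_j$ be the first $Mn_j/2$ arrivals. Call the order of the labels *regular* if, for every $j$, each group has fewer than $n_j$ members in $E_j$. Each such count is hypergeometric with mean $n_j/2$. The Chernoff bound, which remains valid for sampling without replacement [15], shows that it reaches $n_j$ with probability at most $e^{-n_j/6}$. For large $J$ we have $MJe^{-n_1/6}\le1/2$, so the order is regular with probability at least $1/2$.

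Fix a regular order. The customers in $E_j$ reveal fewer than $n_j$ values of each $f_{h,j}$, all at nonzero points. These values are independent and uniform whatever $h_j$ is, and the other coordinates of $z$ do not involve $h_j$. The set of labels accepted in $E_j$ is therefore independent of $h_j$. If $X_j$ counts the accepted members of group $h_j$ in $E_j$, then
$$\mathbb E[X_j]=\frac{\mathbb E|\mathcal A\cap E_j|}M\ge\frac{n_j}2-\frac{\mathbb E|\mathcal R|}M.$$

For each $j$, give weight $1/n_j$ to every customer counted by $X_j$. A customer counted for several $j$ receives the sum. Consider a compatible subset of positive weight, and let $j_0$ be the least $j$ for which it meets group $h_j$. The subset has fewer than $n_{j_0}$ members of each group, so its weight is at most $\sum_{j\ge j_0}n_{j_0}/n_j\le2$. Thus
$$\mathbb E[P(\mathcal A)]\ge\frac12\sum_{j=1}^J\frac{\mathbb E[X_j]}{n_j}\ge\frac J4-\frac{\mathbb E|\mathcal R|}{Mn_1}\ge\frac J4-\mathbb E[R(\mathcal R)].$$
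The first inequality compares the total weight with the weight of one compatible set. The second uses $\sum_j1/n_j\le2/n_1$. The third uses $Mn_1\ge Jn$.

Averaging over orders gives $\mathbb E[C(U)]\ge J/8$, so some fixed instance has ratio at least $J/16$. There are $Mn\le2\cdot16^J$ customers. For general $N$, take the largest $J$ with $2\cdot16^J\le N$ and pad with null customers. Padding cannot help, because an algorithm could insert such customers itself. $\square$

The last bound explains why some randomness is needed. It adapts the random path construction of [9].

**Theorem 6.** *For adversarial arrivals with no sample, there is a nondecreasing subadditive $P$ for which every deterministic or randomized algorithm has ratio at least $\sqrt N/2$, even with equal rejection costs.*

*Proof.* Requirements are binary strings, and $P(S)$ is the least number of chains in the prefix order that cover $S$. Every rejection cost is $N^{-1/2}$. Draw independent bits $\xi_1,\dots,\xi_N$, each equal to $1$ with probability $N^{-1/2}$. Give customer $k$ the string $\xi_1\cdots\xi_{k-1}0$.

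The customers with $\xi_k=0$ form a chain, so $\mathbb E[C^*(U)]\le2$. Those with $\xi_k=1$ are pairwise incomparable, so $P(\mathcal A)\ge\sum_{k:\,u_k\in\mathcal A}\xi_k$. The decision on customer $k$ is independent of $\xi_k$. Either decision therefore contributes $N^{-1/2}$ in expectation, and $\mathbb E[C(U)]\ge\sqrt N$. $\square$
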